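# Contextual Combinatorial Conservative Bandits in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conservative bandit algorithm must keep its cumulative reward above a fraction $1-\alpha$ of a baseline's at every round. Zhang, Li, Liu and Zhang studied this requirement when up to $K$ of $M$ arms are played per round, and gave a separate regret bound for feature dimension $d\ge TK$, where $T$ is the horizon. We determine how far that bound can be improved. For 1-Lipschitz rewards, baseline reward $\mu_0\ge1/2$ and $M\ge2K$, the minimax regret is
$$\tilde\Theta\Big(M^{1/4}T^{3/4}+\big(M/(\alpha\mu_0)\big)^{1/3}T^{2/3}\Big)$$
whenever both terms are below $T$. The second term is the cost of conservatism. As an additive constant it is of order $\alpha^{-3}$, whereas the known fixed-dimension bounds are of order at most $\alpha^{-2}$, up to logarithms. The lower bound holds for a known baseline, and for i.i.d. features once $K\ge\ln(1/\alpha)$. The matching algorithm also handles unknown, time-varying baseline rewards.

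## 1 Introduction

In a bandit problem, a learner pays for information by trying actions that may be poor. In the contextual combinatorial version, an action is a set of arms, such as a page of recommendations. Each arm has a feature vector, and a noisy linear weight is observed for every arm played. A firm that already has a working policy will also limit what it loses along the way. Conservative bandits express this as a revenue constraint that must hold at all times.

Zhang, Li, Liu and Zhang [19] combined these ingredients. Their algorithm CCConUCB has stated regret $\tilde O(d\sqrt T+d^2)$, where the second term is due to the constraint. They singled out high-dimensional features, and for $d\ge TK$ they stated the bound $O(d\sqrt T+d^{3/2}/\sqrt K)$. In that regime, however, $d\sqrt T\ge KT^{3/2}$, which exceeds the regret of always playing the baseline. So the bound leaves open what can be learned safely there.

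This paper contains four results. (1) We prove that the revenue constraint forces regret of order $(M/(\alpha\mu_0))^{1/3}T^{2/3}$ in high dimension, for every $K$. (2) We show that the effect persists for i.i.d. features. The full bound holds when $K\ge\ln(1/\alpha)$, and its dependence on $T$ and $\alpha$ holds up to a logarithm for every $K$. (3) We give an algorithm that matches the lower bound up to logarithmic factors. It works for every Lipschitz reward and needs only a lower bound on the baseline reward. (4) We give an instance on which CCConUCB has linear regret, so a sharper analysis of it cannot reach this rate.

## 2 Related Work

Conservative bandits were introduced in [16] and extended to linear rewards in [10, 8]. The combinatorial model without a constraint is studied in [14, 15], and with the constraint in [19, 5]. In these conservative bounds, the constraint adds a term that is at most polylogarithmic in $T$ but polynomial in the dimension or the number of arms.

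The closest lower bounds are those of Wu et al. [16] and Yang et al. [18]. They concern fixed action sets, and for $M$ arms they give an additive term of order at most $M/(\alpha\mu_0)$. We use their idea that the baseline must finance the losses of learning. With i.i.d. features a further argument is needed, because the learner can use baseline rounds to skip contexts it does not like.

Dimension-free regret goes back to Abe and Long [1]. For $K=1$ and no constraint, they proved $O(M^{1/2}T^{3/4})$ and $\Omega(M^{1/4}T^{3/4})$; see also [7]. We follow them in splitting the norm of the parameter among many small problems, and we do not claim the unconstrained single-arm rate as a contribution.

The best dimension-free conservative guarantee we know comes from C-SquareCB of Deb et al. [4], run with online gradient descent. It applies to $K=1$ and a known baseline, and its worst-case bound is $O(M^{1/2}T^{3/4}+M\sqrt T/\alpha^2)$. This becomes nontrivial at $T\approx M^2\alpha^{-4}$. Our bound does so at $T\approx M/\alpha$, up to logarithms.

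Our algorithm borrows several tools. Experts indexed by lists of corrections come from [3], and Jin [9] recently used them for unconstrained linear bandits. Our pairwise comparisons are in the spirit of $\rho$-Bayes estimation [2], and we combine scales as in Lepski's method [12]. Log-barrier exploration is from [6, 13]. Giving one protected action a bonus is from [11].

## 3 Problem Formulation

We use the model of [19] with unit norm bounds. There are base arms $E=\{1,\dots,M\}$ and a disjoint conservative set $A_0$ of at most $K\le M$ arms. The actions are $A_0$ and the nonempty subsets of $E$ of size at most $K$.

In round $t$, each arm $e\in E\cup A_0$ shows a feature $x_{t,e}\in\mathbb R^d$ with $\|x_{t,e}\|\le1$, which may depend on the past. Its expected weight is $w^*_{t,e}=\theta_*^\top x_{t,e}$, where $\theta_*$ is unknown and $\|\theta_*\|\le1$. The learner plays $A_t$ and observes $w_{t,e}=w^*_{t,e}+\nu_{t,e}$ for $e\in A_t$. Given the past, the features and $A_t$, the noise satisfies
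$$\mathbb E\exp(u^\top\nu_t)\le\exp(\|u\|^2/2)\qquad\text{for all }u\in\mathbb R^{A_t}.\tag{1}$$
The condition is written arm by arm in [19], but the confidence sets used there also need a joint condition.

The expected reward is $f_t(A)=f(A,w^*_t)\ge0$. The known function $f(A,\cdot)$ depends only on the coordinates in $A$, is monotone, and is $P$-Lipschitz in the Euclidean norm. The **revenue constraint** is
$$\sum_{s\le t}f_s(A_s)\ge(1-\alpha)\sum_{s\le t}f_s(A_0)\qquad\text{for all }t\le T.\tag{2}$$
The regret is $R(T)=\sum_{t\le T}[f_t(A_t^*)-f_t(A_t)]$, where $A_t^*$ maximizes $f_t$.

The learner knows a number $\mu_0>0$ with $f_t(A_0)\ge\mu_0$ for all $t$. In our lower bounds $f_t(A_0)=\mu_0$, the learner is told so, and the noises are independent standard Gaussians. Put
$$\beta=\frac{\alpha\mu_0}{P},\qquad T_0=M\max\{1,1/\beta\},\qquad \Phi=M^{1/4}T^{3/4}+(M/\beta)^{1/3}T^{2/3}.$$
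After dividing $f$ and $\mu_0$ by $P$, we take $P=1$ in the algorithm and all proofs. The *shortfall* of round $t$ is $f_t(A_0)-f_t(A_t)$. Constraint (2) holds if the cumulative shortfall is at most $\beta t$ for every $t$. When $f_t(A_0)=\mu_0$, the two conditions are equivalent.

## 4 Algorithms

The algorithm has two parts: a forecaster of the weights, and a rule that turns forecasts into actions.

### 4.1 Forecasting the Weights

Let $J=\lceil\log_2(KT)\rceil$ and $\tau_j=2^{-j}$ for $0\le j\le J$. For each scale $j$, set $\gamma=\tau_j/4$ and run the following procedure.

An *expert* $h$ is a list of at most $\gamma^{-2}$ triples $(s,e,\pm)$, each consisting of a round, an arm and a sign. In round $t$ it forms $v=\gamma\sum\pm x_{s,e}$, summing over its triples with $s\le t$, and predicts $h_e=v^\top x_{t,e}$.

We keep a distribution $Q_t$ on experts, initially uniform. The forecast $\hat w^j_{t,e}$ is a median of $h_e$ under $Q_t$. After the round, for each pair $h,h'$, define
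$$u_e=\gamma\,\mathrm{sgn}(h_e-h'_e)\,\mathbf 1\{|h_e-h'_e|\ge3\gamma\},\qquad S(h,h')=\sum_{e\in A_t}u_e\Big(w_{t,e}-\frac{h_e+h'_e}2\Big),$$
and update
$$Q_{t+1}(h)=Q_t(h)F_t(h),\qquad F_t(h)=\sum_{h'}Q_t(h')\frac{2}{1+e^{-S(h,h')}}.$$
Since $S$ is antisymmetric, $Q_{t+1}$ has total mass one.

The final forecast $\hat w_{t,e}$ combines the scales. Start from $\hat w^J_{t,e}$, project successively onto $[\hat w^j_{t,e}-\tau_j,\hat w^j_{t,e}+\tau_j]$ for $j=J-1,\dots,0$, and then project onto $[-1,1]$.

### 4.2 Learning under the Revenue Constraint

Let $\hat A_t$ maximize $f(\cdot,\hat w_t)$, and let $g_t(A)=f(\hat A_t,\hat w_t)-f(A,\hat w_t)$. For a distribution $p$ on actions, write $p_e$ for the probability that arm $e$ is played. Let $\Lambda=C_0\ln^3(2MT/\delta)$, where $C_0$ is a large absolute constant.

**Algorithm 1.** Epoch $i=0,1,\dots$ starts at round $2^i$ and has length $N=2^i$. At its start, restart the forecaster and let $\eta>0$ be the unique solution of
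$$24D=N\min\{\eta,\beta\},\qquad\text{where }D=2M\Lambda\kappa,\quad\kappa=\eta^{-3}+\eta^{-1}.\tag{3}$$

If $\eta>\sqrt K$, use $\hat w_t=0$ throughout the epoch. Play $\hat A_t$ if $g_t(A_0)>2\sqrt K$, and $A_0$ otherwise.

If $\eta\le\sqrt K$, put $q=D/(\eta N)\le1/24$ and do the following in each round.

1. Compute $\hat w_t$ and $\mathcal C_t=\{A:g_t(A)\le8\sqrt K\}$.
2. Among distributions on $\mathcal C_t$, let $\pi$ maximize $-\mathbb E_\pi g_t+\frac{\eta}{2M}\sum_e\ln\pi_e$. The sum is over the arms occurring in $\mathcal C_t$.
3. With probability $q$, *explore* by playing $A_t\sim\pi$.
4. Otherwise, play $A_0$ with probability $\min\{1,8\eta/g_t(A_0)\}\mathbf 1\{A_0\in\mathcal C_t\}$, and $\hat A_t$ with the remaining probability.
5. Update the forecaster.

## 5 Regret Analysis

Write $z_t=w_t^*-\hat w_t$. Let $B_t^j=\{e:|\hat w^j_{t,e}-w^*_{t,e}|>\tau_j\}$ be the set of arms on which scale $j$ errs. We measure these errors by
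$$\ell_t(A)=256(J+1)\sum_{j=0}^J\tau_j^2\min\{1,\tau_j^2|B_t^j\cap A|\}.$$
Let $\bar\ell_t$ be the conditional mean of $\ell_t(A_t)$ over the draw of $A_t$. The loss $\ell_t$ behaves like a fourth power of the error, and its sum is polylogarithmic in every dimension.

**Lemma 1.** *In any epoch with $\eta\le\sqrt K$, with probability at least $1-\delta/(3T)$, we have $\sum_t(\ell_t(A_t)+\bar\ell_t)\le\Lambda$.*

The proof is in Appendix A. The next lemma bounds the error on any action by the loss of a distribution that covers it. Put $\Gamma_p(A)=\sum_{e\in A}1/p_e$.

**Lemma 2.** *Let $p$ be any distribution on actions. If $\Gamma_p(A)\le G(1+g/\eta)$ for some $G>0$ and $g\ge0$, then*
$$\|z_t|_A\|\le2\eta+g/2+\kappa G\,\mathbb E_p\ell_t.$$

*Proof.* Drop the index $t$. Projecting onto an interval that contains $w_e^*$ cannot increase the error. So $|z_e|\le\tau_J$ if $e$ lies in no $B^j$. Otherwise, let $j$ be the least index with $e\in B^j$. If $j=0$, then $|z_e|\le2$. If $j\ge1$, the intervals of scales $j-1,\dots,0$ all contain $w_e^*$, so $|z_e|\le2\tau_{j-1}=4\tau_j$. Hence
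$$\|z|_A\|^2\le T^{-2}+16\sum_js_j,\qquad s_j=\tau_j^2|B^j\cap A|.$$

Fix $j$ with $k=|B^j\cap A|\ge1$. By Cauchy–Schwarz, the average of $p_e$ over $B^j\cap A$ is at least $k/\Gamma_p(A)$. Let $B'$ consist of the $\min\{k,\tau_j^{-2}\}$ arms of this set with the largest $p_e$. Every action $A'$ satisfies $\min\{1,\tau_j^2|B^j\cap A'|\}\ge\tau_j^2|B'\cap A'|$. Therefore
$$X_j:=\Gamma_p(A)\,\tau_j^2\,\mathbb E_{A'\sim p}\min\{1,\tau_j^2|B^j\cap A'|\}\ \ge\ \tau_j^4|B'|k=s_j\min\{1,s_j\}.$$
So $s_j\le\sqrt{X_j}+X_j$, which also holds when $k=0$.

Set $Y=\Gamma_p(A)\mathbb E_p\ell=256(J+1)\sum_jX_j$. Summing over $j$ and applying Cauchy–Schwarz gives $\|z|_A\|\le1/T+Y^{1/4}+Y^{1/2}$. With $y=G\,\mathbb E_p\ell$, we have $Y\le(\eta+g)y/\eta$. By the AM–GM inequality,
$$Y^{1/4}\le\tfrac14\big((\eta+g)+2\eta+y/\eta^3\big),\qquad Y^{1/2}\le\tfrac14(\eta+g)+y/\eta.$$
Finally, (3) implies $\eta\ge N^{-1/2}\ge1/T$. ∎

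These two lemmas control the shortfall and the regret together.

**Lemma 3.** *In any epoch, with probability at least $1-\delta/T$, every initial segment has total shortfall at most $\beta N/2$ and regret at most $22\eta N$.*

The proof is in Appendix B.

**Theorem 1.** *For every $d$, with probability at least $1-\delta$, Algorithm 1 satisfies (2) and*
$$R(T)=O\Big(P\Big[(M\Lambda)^{1/4}T^{3/4}+(M\Lambda/\beta)^{1/3}T^{2/3}+\sqrt{M\Lambda T}+\frac{M\Lambda\ln(2T)}\beta\Big]\Big).$$
*For $T>T_0$, this is $\tilde O(P\Phi)$.*

*Proof.* Apply Lemma 3 to all epochs. At a round $t$ of epoch $i$, the cumulative shortfall is at most $\sum_{i'\le i}\beta2^{i'}/2<\beta t$, which gives (2).

With $y=96M\Lambda/N$, equation (3) gives $\eta\le\max\{y^{1/4},(y/\beta)^{1/3},y^{1/2},y/\beta\}$. Summing $22\eta N$ over $N=2^i\le T$ gives the regret bound. For $T>T_0$, both $\sqrt{MT}$ and $M/\beta$ are at most $\Phi$. ∎

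Our main result is that no algorithm does better.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $M\ge2K$, $\mu_0\ge P/2$, $T>T_0$ and $d>\sqrt{MT}$, and let*
$$f(A,w)=\max\Big\{0,\ \mu_0+\frac P{\sqrt K}\Big(\sum_{e\in A}w_e-\frac K2\Big)\Big\}.$$
*For every algorithm there is an instance on which, with probability at least $1/7$, either (2) fails or $R(T)\ge cP\Phi$. If $K\ge\ln(1/\alpha)$, the features can be taken i.i.d. across rounds from a known distribution.*

Since $T>M$, the condition on $d$ covers the whole range $d\ge TK$. For $P=\sqrt K$ and $\mu_0=K/2$, the reward on these instances is the plain sum of the weights.

The proof is in Appendix C. It hides one good arm in each of many types of context. The obstacle with i.i.d. features is reinvestment: a learner could study a few types, profit when they recur, and spend the profit on the others. Sets of arms block this strategy. Each round displays $K$ independent types, and an action beats the baseline only if more than $90\%$ of its slots hold good arms. Knowing a small fraction of the types then pays off only in an exponentially small fraction of rounds.

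For small $K$, a different construction gives the same dependence on $T$ and $\alpha$, up to a logarithm.

**Theorem 3.** *There are absolute constants $c_1,c_2>0$ with the following property. Let $1\le K\le M$, $\mu_0\ge P/2$, $d\ge T\ge\max\{2,1/\beta\}$ and $\beta^4T\ln T\le c_1$. For every algorithm there is an instance with i.i.d. features on which, with probability at least $1/2$, either (2) fails or*
$$R(T)\ge c_2P\,T^{2/3}(\beta\ln T)^{-1/3}.$$

The proof is in Appendix D.

Earlier work reports the cost of conservatism as an additive constant. In that form, the cost here is cubic in $1/\alpha$.

**Corollary 1.** *For $T>T_0$, Algorithm 1 has regret $\tilde O(PM^{1/4}T^{3/4}+PM\beta^{-3})$. Conversely, let $M\ge2K$, $\mu_0\ge P/2$, $a\ge1$ and $\beta\le c'a^{-4}$, where $c'>0$ is a small absolute constant. Suppose that, for all $T$ and $d$, some algorithm guarantees with probability $0.9$ both (2) and $R(T)\le aPM^{1/4}T^{3/4}+G$. Then $G\ge c'a^{-8}PM\beta^{-3}$.*

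*Proof.* The second term of $\Phi$ equals $(M^{1/4}T^{3/4})^{8/9}(M\beta^{-3})^{1/9}$, which gives the first claim.

For the converse, assume $c\le1$, let $y=(c/(2a))^{12}$, and take an integer $T\in[yM\beta^{-4}/2,\,yM\beta^{-4}]$. Then $T>T_0$. The first term of $\Phi$ is $(T\beta^4/M)^{1/12}\le c/(2a)$ times the second. Theorem 2 therefore gives
$$G\ge\tfrac c2P(M/\beta)^{1/3}T^{2/3}\ge\tfrac c2(y/2)^{2/3}PM\beta^{-3}.\qquad∎$$

## 6 An Example for CCConUCB

Optimistic rules can fail in high dimension even without a constraint; see, for example, [17]. The following instance shows this for both algorithms of [19].

Take $K=1$, $M=2$ and $d=T+1$, with orthonormal basis $\mathbf e_0,\dots,\mathbf e_T$. Let the reward equal the weight, and let $\theta_*=\mathbf e_0$. In round $t$, the baseline, arm 1 and arm 2 have features $\mathbf e_0/4$, $\mathbf e_0/2$ and $\mathbf e_t$, respectively.

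Let $\lambda$ be the ridge parameter of CCConUCB and $H\ge\sqrt\lambda$ its current confidence radius. While only arm 2 has entered the regression, the upper confidence bound of arm 2 is $H/\sqrt\lambda$. That of arm 1 is half as large, and that of the baseline is at most a quarter as large. So arm 2 is the optimistic action.

Conservative rounds do not update the regression. By induction, arm 1 is never played, and $R(T)\ge T/4$ for every $\alpha$ and every noise sequence. On the same instance, Theorem 1 gives $\tilde O(T^{3/4})$ for fixed $\alpha$.

## 7 Discussion and Conclusion

In the high-dimensional regime of [19], under the conditions of Theorem 2, the optimal regret is $\tilde\Theta(P\Phi)$. The revenue constraint supplies the leading term for $M/\beta<T<M/\beta^4$. The set size $K$ enters the rate only through $P$ and $\mu_0$. Given the lower bound $\mu_0$, not knowing the baseline reward costs at most logarithmic factors. The same is true of a time-varying baseline, which [19] left for future work.

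Three questions remain. Algorithm 1 enumerates exponentially many experts, and we do not know an efficient algorithm with the same rate. For i.i.d. features and $K<\ln(1/\alpha)$, Theorem 3 leaves the factor $M^{1/3}$ open. Finally, we have not determined the logarithmic factors or the rate for $T\le T_0$.

## A Proof of Lemma 1

We use a standard concentration fact here and in Appendix B. If $X_t\in[0,b]$ is a finite adapted sequence with conditional means $\bar X_t$, then each of
$$\sum X_t\le2\sum\bar X_t+b\ln(1/\delta'),\qquad\sum\bar X_t\le2\sum X_t+2b\ln(1/\delta')\tag{4}$$
holds with probability at least $1-\delta'$. Both follow from Markov's inequality and the conditional bound $\mathbb Ee^{\pm X_t/b}\le\exp((e^{\pm1}-1)\bar X_t/b)$.

Fix a scale $\tau=\tau_j=4\gamma$. Its set $\mathcal H$ of experts satisfies $\ln|\mathcal H|\le16\tau^{-2}\ln(4MT+1)$. Call $h$ *accurate* in round $t$ if $|h_e-w^*_{t,e}|\le\gamma$ for all arms $e$.

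**Some expert is always accurate.** Go through the realized rounds in order, starting from $v=0$. While some arm has $|(\theta_*-v)^\top x_{t,e}|>\gamma$, append $(t,e,\pm)$ with the sign of this error. Each step lowers $\|\theta_*-v\|^2$ by more than $2\gamma^2-\gamma^2$, so there are at most $\gamma^{-2}$ steps. Call the resulting expert $h^*$.

**Accurate experts gain weight when the median errs.** Condition on everything before the noise of round $t$. Let $h$ be accurate, and fix $h'$. Whenever $u_e\ne0$,
$$u_e\big(w^*_{t,e}-(h_e+h_e')/2\big)\ge\gamma(3\gamma/2-\gamma)=u_e^2/2.$$
Thus $S(h,h')\ge u^\top\nu_t+\|u\|^2/2$, where $u$ is restricted to $A_t$. By (1), the variable $r=e^{-S(h,h')/2}$ satisfies $\mathbb Er^2\le1$ and $\mathbb Er\le e^{-\|u\|^2/8}$.

For $r\ge0$,
$$\sqrt{\frac{1+r^2}2}-\frac{1+r}2=\frac{(1-r)^2/4}{\sqrt{(1+r^2)/2}+(1+r)/2}\le\frac29(1-r)^2.$$
Equivalently, $\sqrt{(1+r^2)/2}\le(13+r+4r^2)/18$. By convexity of $x^{-1/2}$,
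$$\mathbb EF_t(h)^{-1/2}\le1-\frac1{18}\sum_{h'}Q_t(h')\big(1-e^{-\|u\|^2/8}\big).$$
If $u$ has $k(h')$ nonzero coordinates, then $\|u\|^2/8=\tau^2k(h')/128$. The bracket is therefore at least $\min\{1,\tau^2k(h')\}/129$.

Let $L_t=\min\{1,\tau^2|B_t^j\cap A_t|\}$, and choose $B'\subseteq B_t^j\cap A_t$ of size $L_t/\tau^2$. For each $e\in B'$, the median errs by more than $4\gamma$. So experts $h'$ of total mass at least $1/2$ have $|h_e-h'_e|>3\gamma$. Counting only coordinates in $B'$ gives $\sum_{h'}Q_t(h')\min\{1,\tau^2k(h')\}\ge L_t/2$. Hence
$$\mathbb EF_t(h)^{-1/2}\le e^{-L_t/4644}.$$

**Summation.** For each fixed $h$, the product of $F_t(h)^{-1/2}e^{L_t/4644}$ over the rounds in which $h$ is accurate is a nonnegative supermartingale. With probability at least $1-\delta'$, all these products end at most $|\mathcal H|/\delta'$. This includes the product for $h^*$, although $h^*$ depends on the whole history.

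Since $Q_t(h^*)\le1$ always, $\prod_tF_t(h^*)\le|\mathcal H|$. It follows that
$$\tau^2\sum_tL_t\le4644\,\tau^2\big(\tfrac32\ln|\mathcal H|+\ln(1/\delta')\big)=O(\ln(2MT/\delta')).$$
Take $\delta'=\delta/(3T(J+2))$ and sum over the $J+1$ scales. This gives $\sum_t\ell_t(A_t)=O(\ln^3(2MT/\delta))$. As $\ell_t\le342(J+1)$, the second part of (4) gives the same order for $\sum_t\bar\ell_t$. ∎

## B Proof of Lemma 3

The Lipschitz property gives, for every action $A$,
$$f_t(A)-f_t(A_t)\le g_t(A_t)-g_t(A)+\|z_t|_A\|+\|z_t|_{A_t}\|.\tag{5}$$
If $\eta>\sqrt K$, then $\hat w_t=0$ and both norms are at most $\sqrt K$. Each round then has nonpositive shortfall and regret at most $4\sqrt K\le4\eta$.

Now let $\eta\le\sqrt K$. Both norms are at most $2\sqrt K$, so $A_t^*\in\mathcal C_t$. We use (4) with $\delta'=\delta/(3T)$. For large $C_0$, we have $D\ge2\sqrt K\Lambda\ge12\sqrt K\ln(1/\delta')$.

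**Error bounds.** At its maximizer, the objective in step 2 has nonpositive derivative toward the point mass on any $A\in\mathcal C_t$. There are at most $2M$ arms, so
$$\mathbb E_\pi g_t+\frac\eta{2M}\Gamma_\pi(A)\le\eta+g_t(A).$$
Thus $\Gamma_\pi(A)\le2M(1+g_t(A)/\eta)$. Taking $A=\hat A_t$ also gives $\mathbb E_\pi g_t\le\eta$. Lemma 2 now yields
$$\begin{aligned}
\|z_t|_{A_t}\|&\le2\eta+K\kappa\,\ell_t(A_t),\\
\|z_t|_{A_0}\|&\le2\eta+g_t(A_0)/2+2K\kappa\,\bar\ell_t,\\
\|z_t|_{A_t^*}\|&\le2\eta+g_t(A_t^*)/2+2M\kappa\,\bar\ell_t/q.
\end{aligned}$$
The first line uses the point mass on $A_t$. The others use the conditional law $p$ of $A_t$. This law satisfies $p\ge q\pi$, and $\Gamma_p(A_0)\le2K(1+g_t(A_0)/\eta)$ if $A_0\in\mathcal C_t$. If $A_0\notin\mathcal C_t$, the second line holds because $g_t(A_0)/2>2\sqrt K$.

**Shortfall.** By (5), the shortfall of round $t$ is at most
$$\big[g_t(A_t)-g_t(A_0)/2+4\eta\big]+2M\kappa(\ell_t(A_t)+\bar\ell_t).$$
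In a round without exploration there are two cases. Either $A_t=A_0$ and the shortfall is zero, or $g_t(A_t)=0$ and $g_t(A_0)>8\eta$, so the bracket is negative.

By Lemma 1, every initial segment therefore has shortfall at most $D+\sum_tX_t$, where
$$X_t=(g_t(A_t)+4\eta)\,\mathbf 1\{\text{round }t\text{ explores}\}.$$
We have $X_t\in[0,12\sqrt K]$ and $\bar X_t\le5q\eta$. By (4), the shortfall is at most $2D+10q\eta N=12D\le\beta N/2$.

**Regret.** By (5), the regret of round $t$ is at most
$$g_t(A_t)+4\eta+2M\kappa(\ell_t(A_t)+\bar\ell_t)/q.$$
The variable $g_t(A_t)$ lies in $[0,8\sqrt K]$ and has conditional mean at most $8\eta$. By (4) and Lemma 1, the total is at most $16\eta N+D+4\eta N+D/q\le22\eta N$.

We used three events, each failing with probability at most $\delta/(3T)$. ∎

## C Proof of Theorem 2

**The instances.** Let $c_0\le1/2$ be a small absolute constant, fixed below. Put
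$$\eta=\max\Big\{\Big(\frac MT\Big)^{1/4},\Big(\frac M{\beta T}\Big)^{1/3}\Big\}<1,\qquad\Delta=c_0\eta,\qquad\epsilon=\frac{\Delta}{\sqrt K},$$
$$r=\lfloor\eta^{-2}\rfloor,\qquad n=Kr,\qquad m=\lfloor M/K\rfloor\ge2.$$
Then $M/(4\eta^2)\le nm\le\sqrt{MT}<d$. So we can choose orthonormal vectors $\mathbf e_0$ and $\mathbf e_{i,a}$ for $i\le n$ and $a\le m$.

There are $n$ *types*, divided into $K$ groups of size $r$. Type $i$ has $m$ arms, of which one, $a_i$, is *good*. The $a_i$ are independent and uniform. Set
$$\theta_*=\frac{\mathbf e_0}{\sqrt2}+\sqrt2\,\epsilon\sum_i\mathbf e_{i,a_i},\qquad x_{i,a}=\sqrt2\Big(\frac12-0.9\epsilon\Big)\mathbf e_0+\frac{\mathbf e_{i,a}}{\sqrt2}.$$
These vectors have norm at most one, since $2n\epsilon^2\le2c_0^2\le1/2$. Arm $(i,a)$ has expected weight $\frac12-0.9\epsilon+\epsilon\mathbf 1\{a=a_i\}$.

A *draw* picks one type uniformly from each group, independently, and displays their $Km$ arms. The other $M-Km$ arms have feature $\sqrt2(\frac12-0.9\epsilon)\mathbf e_0$. The baseline has $K$ arms with feature $\mathbf e_0/\sqrt2$, so its reward is $\mu_0$.

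Call a round *active* if $A_t\ne A_0$. We use one of two feature processes:

- If $K\ge\ln(1/\alpha)$, there is a fresh draw in every round.
- Otherwise, there is a fresh draw in round 1 and after each active round. The display is unchanged after a baseline round.

An active round with $k$ good arms earns at most $\mu_0+\Delta(k/K-0.9)$. Here we used $\mu_0\ge1/2\ge\Delta$. The optimal reward is always $\mu_0+0.1\Delta$.

Let
$$N=\min\{\lceil T/2\rceil,\ \lfloor10\beta T/\Delta\rfloor+1\}.$$
Let $\sigma$ be the time of the $N$-th active round, or $T$ if there are fewer than $N$.

If $\eta^4=M/T$, then $N\Delta^2\le T\Delta^2=c_0^2M/\eta^2$. If $\eta^3=M/(\beta T)$, then $N\le11\beta T/\Delta$ gives $N\Delta^2\le11c_0M/\eta^2$. In both cases,
$$KN\epsilon^2=N\Delta^2\le44c_0\,nm.\tag{6}$$

**Few types are learned.** Let $\mathcal F_t$ be the history through round $t$, including the learner's random seed. Let $b_t(i,a)=\Pr(a_i=a\mid\mathcal F_t)$, and put $s=\sqrt{c_0}\,m/\epsilon^2\ge m$.

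*Mark* type $i$ at the end of the first round $t\le\sigma$ at which either $\max_ab_t(i,a)>0.6$, or its arms have been observed at least $s$ times in total. By (6), at most $KN/s\le44\sqrt{c_0}\,n$ types meet the second condition.

Let $\sigma_i$ be the marking time of type $i$, or $\sigma$ if it is never marked. Let $\mathcal E_i$ be the event $\max_ab_{\sigma_i}(i,a)>0.6$, and let $\hat a$ attain the maximum. The variable
$$\phi=\mathbf 1_{\mathcal E_i}\big(\mathbf 1\{\hat a=a_i\}-\tfrac12\big)\in[-\tfrac12,\tfrac12]$$
has mean at least $0.1\Pr(\mathcal E_i)$.

Compare this with the experiment in which arm $(i,a_i)$ loses its bonus $\epsilon$. Keep the algorithm, $\sigma_i$, $\mathcal E_i$ and $\hat a$ as the same functions of the history. In that experiment $a_i$ is independent of the history, so $\phi$ has nonpositive mean.

By time $\sigma_i$, type $i$ has been observed at most $s+m\le2s$ times. In the comparison experiment, arm $(i,a_i)$ is therefore observed at most $2s/m$ times in expectation. By the chain rule, the relative entropy of the comparison law with respect to the true law, for the hidden indices and the history stopped at $\sigma_i$, is at most
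$$\frac{\epsilon^2}2\cdot\frac{2s}m=\sqrt{c_0}.$$
Pinsker's inequality gives $\Pr(\mathcal E_i)\le10c_0^{1/4}$. The expected number of marked types is thus at most $54c_0^{1/4}n$.

Define $\rho$ by $(20e\rho)^{1/20}=10^{-3}$, and choose $c_0$ so that $54c_0^{1/4}\le\rho/100$. Then
$$\Pr(\text{more than }\rho n\text{ types are marked})\le0.01.\tag{7}$$

**Learned types rarely appear together.** Call a draw *lucky* if at most $\rho n$ types are marked when it is made, yet it displays more than $K/20$ marked types. When at most $\rho n$ types are marked, the number displayed is a sum of $K$ independent Bernoulli variables with total mean at most $\rho K$. By the Chernoff bound, each draw is lucky with conditional probability at most $(20e\rho)^{K/20}=10^{-3K}$.

We claim that the expected number of active rounds up to $\sigma$ that use a lucky draw is at most $0.01N$.

- For the i.i.d. process, $\beta\ge\alpha/2$ gives $T/N\le\max\{2,\Delta/(10\beta)\}\le2/\alpha\le2e^K$. Hence $T\cdot10^{-3K}\le0.01N$.
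- For the other process, each of these active rounds uses a different one of the first $N$ draws, and $N\cdot10^{-3K}\le0.01N$.

Baseline rounds carry no information about the $a_i$. So in both processes, the marks do not change between a draw and the active round that uses it.

Let $Z$ be the total number of good arms played up to $\sigma$. Given $\mathcal F_{t-1}$, the display and $A_t$ are independent of the $a_i$. Each played arm of an unmarked type is therefore good with conditional probability at most $0.6$.

An active round thus contributes at most $0.65K$ in conditional expectation, unless its draw is lucky or more than $\rho n$ types are marked. It never contributes more than $K$. By the claim and (7), $\mathbb EZ\le0.67KN$. Markov's inequality gives
$$\Pr(Z<0.8KN)\ge1-0.67/0.8>1/7.$$

**Conclusion.** Suppose that $Z<0.8KN$ and that (2) holds.

If there are fewer than $N$ active rounds, the baseline is played at least $T/2$ times, and $R(T)\ge\Delta T/20$.

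Otherwise, the cumulative shortfall at time $\sigma$ exceeds $0.1\Delta N$. Constraint (2) then forces $N<10\beta T/\Delta$, so $N=\lceil T/2\rceil$. The first $N$ active rounds have regret at least $0.2\Delta N\ge\Delta T/10$.

In both cases $R(T)\ge\Delta T/20\ge c_0\Phi/40$. The probability bound holds on average over $(a_i)$, and hence for some fixed choice. ∎

## D Proof of Theorem 3

**The instances.** We choose a large absolute constant $C_1$ first and a small $c_1$ afterwards. Put
$$n=\lceil C_1(\beta T\ln T)^{2/3}\rceil,\qquad\epsilon=\frac1{8\sqrt n},\qquad N=\lfloor\beta T/\epsilon\rfloor+1\le2\beta T/\epsilon.$$
The hypotheses give
$$T^3\ge\frac{\ln2}{c_1},\qquad \frac{C_1}2\le n\le2C_1c_1^{1/6}\sqrt{T\ln T},\qquad\frac NT\le16\sqrt{2C_1}\,c_1^{1/3}.$$
So we may assume that $n$ and $T$ are large, that $n<d$, and that $N/T$ is small.

Draw $\xi\sim\mathcal N(0,I_n)$ once, and let the $u_t$ be i.i.d. uniform on the unit sphere of $\mathbb R^n$. Set
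$$\theta_*=\Big(\frac1{\sqrt2},\ \sqrt2\,\epsilon\xi\Big),\qquad x_{t,1}=\Big(\sqrt2\big(\tfrac12-6\epsilon\big),\ \frac{u_t}{\sqrt2}\Big).$$
The other base arms have feature zero. The baseline is one arm with feature $(1/\sqrt2,0)$. The reward is $f(A,w)=\max\{0,\mu_0+\max_{e\in A}w_e-\frac12\}$.

Let $\mathcal G$ be the event $\sqrt n/2\le\|\xi\|\le2\sqrt n$, which has probability at least $0.95$. On $\mathcal G$, we have $\|\theta_*\|\le1$ and all expected weights are nonnegative. The best non-baseline reward is then $\mu_0+\epsilon(\xi^\top u_t-6)$.

**The first $N$ active rounds lose reward.** Define active rounds and $\sigma$ as in Appendix C. We may reveal a noisy weight of arm 1 in every active round, since the learner can ignore it.

The posterior of $\xi$ is Gaussian, with mean $m_t$ and covariance $\Sigma_t\preceq I$. The martingale $m_t$ moves only in active rounds. There its increment has conditional second moment at most $\epsilon^2\|\Sigma_{t-1}u_t\|^2\le\epsilon^2$. By Doob's inequality, with probability at least $0.9$,
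$$\max_{t\le\sigma}\|m_t\|^2\le10N\epsilon^2\le20\beta T\epsilon.$$

Whenever $\|m_{t-1}\|^2\le20\beta T\epsilon$, the standard spherical cap bound gives
$$\Pr(m_{t-1}^\top u_t>1\mid\mathcal F_{t-1})\le\exp\Big(-\frac n{40\beta T\epsilon}\Big)\le T^{-C_1^{3/2}/5}.$$
By a union bound, with probability at least $0.8$ we have $m_{t-1}^\top u_t\le1$ for all $t\le\sigma$.

Let $W$ be the sum of $|(\xi-m_{t-1})^\top u_t|$ over active rounds $t\le\sigma$. Given $\mathcal F_{t-1}$, $u_t$ and $A_t$, each term is the absolute value of a centered Gaussian of variance at most one. So $\mathbb EW\le0.8N$, and $W<4N$ with probability at least $0.8$.

Suppose these two events and $\mathcal G$ hold. If there are $N$ active rounds, the cumulative shortfall at time $\sigma$ exceeds $\epsilon(6N-N-4N)=\epsilon N>\beta T$, and (2) fails.

**Fewer active rounds miss the gains.** For large $n$, the first coordinate of $\sqrt n\,u_t$ exceeds $14$ with probability at least some absolute constant $p_0>0$, because it converges in law to a standard Gaussian. Hence, given any $\xi$ in $\mathcal G$, with probability at least $0.95$ at least $p_0T/2$ rounds have $\xi^\top u_t\ge7$.

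Take $c_1$ small enough that $N\le p_0T/4$. With fewer than $N$ active rounds, the baseline is played in at least $p_0T/4$ of those rounds, each at regret at least $\epsilon$. This gives
$$R(T)\ge\epsilon p_0T/4\ge c_2T^{2/3}(\beta\ln T)^{-1/3}.$$

All the events used, including $\mathcal G$, hold together with probability at least $1-0.05-0.2-0.2-0.05=1/2$. So the conclusion holds for some fixed $\xi$ in $\mathcal G$. ∎
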